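# THE CRITICAL ISOMETRY CONSTANT FOR THE RECOVERY OF RANDOM SPARSE SIGNALS VIA ORTHOGONAL MATCHING PURSUIT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orthogonal matching pursuit (OMP) recovers all $k$-sparse signals in $k$ iterations under the sharp condition $\delta_k+\sqrt k\,\theta_{1,k}<1$. This paper asks whether the factor $\sqrt k$ is still needed when the matrix and the support are arbitrary but the nonzero coefficients are independent with a smooth symmetric density $p$. The answer is decided by the other term, $\delta_k$, through an explicit critical value $\delta_*(p)$. Below this value, $\sqrt k$ can be replaced by $k^{1/4}$, up to logarithms. Above it, there are matrices with $\sqrt k\,\theta_{1,k}$ bounded on which OMP fails with probability tending to one. For Gaussian coefficients the critical value is $1$.

*Mathematics subject classification:* 94A12, 60E15, 65J22, 15A29.

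*Key words:* Compressed sensing, Orthogonal matching pursuit (OMP), Restricted isometry constant (RIC), Restricted orthogonality constant (ROC), Average-case analysis.

## 1. Introduction

In compressed sensing one observes

$$y=\Phi\beta+\epsilon, \tag{1.1}$$

where $\Phi=(\phi_1,\dots,\phi_n)\in\mathbb R^{m\times n}$ is known, $\epsilon$ is an error vector, and $\beta$ is $k$-sparse, that is, has at most $k$ nonzero entries. All columns $\phi_j$ have unit length, and $\epsilon=0$ unless stated otherwise.

**Definition 1.1.** ([2]) *The restricted isometry constant $\delta_k^\Phi$ and the restricted orthogonality constant $\theta_{1,k}^\Phi$ are*

$$\delta_k^\Phi=\max_{|\Lambda|\le k}\|\Phi_\Lambda^T\Phi_\Lambda-I\|_2,\qquad \theta_{1,k}^\Phi=\max_{|\Lambda|\le k,\ j\notin\Lambda}\|\Phi_\Lambda^T\phi_j\|_2,$$

*where $\Phi_\Lambda$ consists of the columns indexed by $\Lambda$.*

This form of $\theta_{1,k}^\Phi$ is taken from [6, Proposition 2.1]. Tropp [12] proved that OMP recovers every $k$-sparse signal in $k$ iterations if the coherence $\mu=\theta^\Phi_{1,1}$ is less than $1/(2k-1)$. Mo [9] proved the same under $\delta_{k+1}^\Phi<1/\sqrt{k+1}$. Liao, Xie, Yang and Wang [6] separated the two constants and obtained the sharp condition

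$$\delta_k^\Phi+\sqrt k\,\theta_{1,k}^\Phi<1. \tag{1.2}$$

The factor $\sqrt k$ in (1.2) comes from signals aligned with a vector $\Phi_S^T\phi_j$, where $S$ is the support. A random signal is very unlikely to be aligned in this way. For $\ell_1$-minimization, random signs indeed reduce $\sqrt k$ to a multiple of $\sqrt{\log n}$, whatever the magnitudes are [3, 13]. For OMP the difficulty is that the algorithm itself decides which coefficients remain in the residual.

Herzet, Drémeau and Soussen [4], Schnass [11], and Ruetz and Schnass [10] relaxed the worst-case conditions for decaying coefficients. The last two papers are the closest to ours. For independent coefficients with a fixed law, however, a positive proportion of the magnitudes lie within a factor two of each other. Their conditions then still require $k\mu$, or the analogue of $\sqrt k\,\theta^\Phi_{1,k}$, to be bounded. Other results allow incorrect selections and extra iterations [17, 19]. Among these, Livshitz and Temlyakov [7] obtained $\lceil(1+\varepsilon)k\rceil$ iterations for random coefficients. The results of [15, 18] use a random matrix.

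We keep the matrix and the support arbitrary, allow exactly $k$ iterations, and ask: *for which coefficient laws, and which values of $\delta_k^\Phi$, can the order of the factor $\sqrt k$ in (1.2) be lowered?*

**Definition 1.2.** *A probability density $p$ is regular if it is even, positive and twice continuously differentiable, and for some $L\ge1$*

$$|(\log p)''|\le L,\qquad \int e^{u^2/L}p(u)\,du\le2.$$

*A $p$-random signal on $S$ has independent entries with density $p$ on $S$ and vanishes elsewhere. We put*

$$\chi(u)=2up(u)+\int_{|s|>u}p(s)\,ds,\qquad \chi_*=\sup_{u>0}\chi(u),\qquad \delta_*(p)=\frac1{\chi_*}. \tag{1.3}$$

A centered Gaussian variable has a regular density, and so does its sum with an independent bounded symmetric variable. We always have $0<\delta_*(p)\le1$. If $p$ is nonincreasing on $(0,\infty)$, then $\chi\le1$ and $\delta_*(p)=1$. For a random sign plus Gaussian noise of standard deviation $\varsigma$, we have $\delta_*(p)\sim\sqrt{2\pi}\,\varsigma$ as $\varsigma\to0$.

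We prove that $\delta_*(p)$ is the exact threshold for our question.

* If $\delta<\delta_*(p)$, then OMP recovers a $p$-random signal on any given support in $k$ iterations, with probability tending to one, provided that
$$\delta_k^\Phi\le\delta\quad\text{and}\quad\Big(k^{1/4}(\log k)^{C_0}+C_0\sqrt{\log n}\Big)\theta_{1,k}^\Phi\le1. \tag{1.4}$$
Here $C_0$ depends only on $p$ and $\delta$.
* If $\delta>\delta_*(p)$, then there are matrices with $\delta_k^\Phi\le\delta$ and $\sqrt k\,\theta_{1,k}^\Phi=O(1)$ for which this probability tends to zero.

In particular, Gaussian coefficients allow the factor $k^{1/4+o(1)}$ for every $\delta<1$ when $n$ is polynomial in $k$. The sharpness concerns $\delta_*(p)$. We do not know whether the exponent $1/4$ is optimal.

Section 2 contains the notation and the probabilistic lemmas. Section 3 describes the algorithm. The two results are proved in Section 4.

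## 2. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the coordinate vectors. The vector $v_A$ agrees with $v$ on $A$ and is zero elsewhere.

Let $p$ be regular. The function $\varphi(u)=e^{u^2/L}p(u)$ satisfies $(\log\varphi)''\ge-L$, so Taylor's formula gives $\int\varphi\ge\varphi(u)\sqrt{2\pi/L}$ for every $u$. Thus $\varphi$ is bounded. Since $\chi(0+)=1$, it follows that $1\le\chi_*<\infty$.

Until the end of Section 4.1, we fix $p$ and $0<\delta<\delta_*(p)$. The letter $C$ denotes positive constants depending only on $p$ and $\delta$, and $k$ is assumed to exceed such a constant. We take $S=\{1,\dots,k\}$, regard the $p$-random signal $\beta$ as an element of $\mathbb R^k$, and set

$$G=\Phi_S^T\Phi_S=I+\Psi,\qquad |\Psi|=(\Psi^2)^{1/2},\qquad \mathcal A=\{\Phi_S^T\phi_j:j\notin S\}.$$

With $\theta=\theta_{1,k}^\Phi$, condition (1.4) implies

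$$\Psi_{jj}=0,\quad \|\Psi\|\le\delta,\quad \|\Psi e_j\|\le\theta,\quad \|a\|\le\theta\ \ (a\in\mathcal A),\quad \theta\le k^{-1/4}. \tag{2.1}$$

We assume (2.1). It gives $\|\Psi\|_F^2\le\sqrt k$, $|\Psi|_{jj}\le\theta$ and $\Psi^2\preceq|\Psi|$. Put

$$\ell=\log k,\qquad N=\sqrt k\,\ell^8.$$

A *level* is a nonrandom number $\tau\in(0,2\ell]$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $Ce^{-\ell^2/C}$, uniformly in the level. Polynomially many such events hold simultaneously w.o.p.

**Lemma 2.1.** ([1, 16]) *Let $X=(X_1,\dots,X_k)$ have independent entries, and let $t>0$.*

(a) *(Hoeffding) If $\mathbb EX_j=0$ and $\mathbb E\exp(X_j^2/s_j^2)\le2$, then $\mathbb P(|\sum X_j|>t)\le2\exp(-t^2/(C\sum s_j^2))$.*

(b) *(Hanson–Wright) If $\mathbb EX_j=0$, $|X_j|\le1$ and $B$ has zero diagonal, then*
$$\mathbb P(|X^TBX|>t)\le2\exp\big(-C^{-1}\min\{t^2/\|B\|_F^2,\ t/\|B\|\}\big).$$

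(c) *(McDiarmid) If changing $X_j$ changes $F(X)$ by at most $s_j$, then $\mathbb P(F>\mathbb EF+t)\le\exp(-2t^2/\sum s_j^2)$.*

(d) *(Symmetrization and contraction) Suppose $\varphi(u,\cdot)$ is $s$-Lipschitz and vanishes at zero. For bounded $U\subset\mathbb R^k$ and independent random signs $\sigma_j$,*
$$\mathbb E\sup_{v\in U}\sum_j\big(\varphi(X_j,v_j)-\mathbb E\varphi(X_j,v_j)\big)\le2s\,\mathbb E\sup_{v\in U}\sum_j\sigma_jv_j.$$

**Lemma 2.2.** *Let $B\succeq0$ be a fixed $k\times k$ matrix. Let $\Omega=\operatorname{diag}(w_j)$, where the $w_j$ are independent, $0\le w_j\le\bar w$ and $\mathbb Ew_j\le w_0$. Then w.o.p.*

$$\|B^{1/2}\Omega B^{1/2}\|\le R:=e^2w_0\|B\|+\bar w\ell^2\max_jB_{jj}.$$

*On this event, $z^TBz\le R\sum t_j$ whenever $t_j\ge0$ and $z_j^2\le w_jt_j$ for all $j$.*

*Proof.* For independent positive semidefinite $k\times k$ matrices $X_j$ of norm at most $s$, the matrix Chernoff inequality [14, Theorem 1.1] gives $\mathbb P(\|\sum X_j\|\ge t)\le ke^{-t/s}$ when $t\ge e^2\|\sum\mathbb EX_j\|$. Apply it to $X_j=w_jB^{1/2}e_je_j^TB^{1/2}$. For the last claim, write $z=\Omega^{1/2}u$ with $u_j^2\le t_j$. $\square$

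Let $\rho_\tau(u)=\min\{u^2,\tau^2\}$. The constant $\chi_*$ enters through the next lemma.

**Lemma 2.3.** *For all $\tau>0$ and $v\in\mathbb R$,*

$$\mathbb E\big[\rho_\tau(\beta_1)-\rho_\tau(\beta_1-v)\big]\le(\chi_*-1)v^2.$$

*Proof.* By symmetry we may take $v\ge0$. Let $F(u)=2\int_0^up$ and $T_s(u)=u\mathbf 1_{\{|u|<s\}}$. Integration by parts shows that the left side equals

$$\mathcal J(F):=\int T_\tau(u)\big(F(u+v)-F(u)\big)\,du.$$

The inequality $\chi\le\chi_*$ says that $(F(u)+\chi_*-1)/u$ is nonincreasing on $(0,\infty)$. This function tends to zero at infinity. Hence there is a positive measure $\pi$ such that

$$F(u)+(\chi_*-1)\operatorname{sgn}u=\int_0^\infty T_s(u)\,d\pi(s).$$

Since $\mathcal J(\operatorname{sgn})=-\min\{v^2,\tau^2\}$, it suffices to prove $\mathcal J(T_s)\le0$.

The substitution $u\mapsto-u-v$ shows that $\int T_\tau(u)T_s(u+v)\,du$ is symmetric in $\tau$ and $s$, so assume $\tau\le s$. The integral is then $\int_{-\tau}^bu(u+v)\,du$ for some $b\in[-\tau,\tau]$. As $\int_{-\tau}^bu\,du\le0$, it is at most $2\tau^3/3$, which is its value at $v=0$. $\square$

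A *state* is a pair $(\Lambda,x)$ with $\Lambda\subseteq S$, $x\in\mathbb R^k$ and $x_j=\beta_j$ for $j\notin\Lambda$. Thus $x$ is the error of an estimate supported on $\Lambda$. Given a level $\tau$, define

$$\xi_j=\beta_j\mathbf 1_{\{|\beta_j|\le\tau\}},\qquad q(\tau)=\mathbb E\xi_1^2,\qquad d=x-\xi,$$

$$D_j=x_j^2+\tau^2\mathbf 1_{\{j\in\Lambda\}}-\rho_\tau(\beta_j)\ge0,\qquad D=\sum_jD_j,\qquad \bar D=D+\tau^2N,$$

$$V=x^TGx+\tau^2|\Lambda|-\sum_j\rho_\tau(\beta_j)=D+x^T\Psi x. \tag{2.2}$$

We write $\xi(\tau)$, $D(\tau)$ and $V(\tau)$ when the level must be shown. Thresholding $\beta$ at $\tau$ gives the state $(\{j:|\beta_j|>\tau\},\xi)$, for which $D=0$. So $D$ measures the departure from thresholding, while $V$ is the quantity that we can follow along OMP.

For $v\in\mathbb R^k$, let $Y_j=\rho_\tau(\beta_j)-\rho_\tau(\beta_j-v_j)$ and $Z(v)=\sum_j(Y_j-\mathbb EY_j)$. Every state satisfies $(x_j-v_j)^2+\tau^2\mathbf 1_{\{j\in\Lambda\}}\ge\rho_\tau(\beta_j-v_j)$. Summing over $j$ and using Lemma 2.3, we obtain

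$$2\langle v,x\rangle\le D+\chi_*\|v\|^2+Z(v)\qquad(v\in\mathbb R^k). \tag{2.3}$$

**Lemma 2.4.** *Fix a level $\tau$, a vector $a$ and numbers $M,t>0$. With probability at least $1-2e^{-t^2}$, all states with $D\le\tau^2M$ satisfy*

$$|\langle a,x\rangle|\le C\tau\|a\|(\sqrt M+t).$$

*Proof.* Since $|Y_j|\le2\tau|v_j|$, Lemma 2.1(c) gives $\mathbb P(Z(v)>3\tau\|v\|t)\le e^{-t^2}$. For $a\ne0$, use (2.3) with $v=\pm\tau\sqrt M\,a/\|a\|$. $\square$

To handle coefficients close to the level, set

$$\varepsilon=k^{-1/4}\ell^3,\qquad W=\{j:|1-\beta_j^2/\tau^2|\le\varepsilon\},\qquad \nu_j=\frac1{\max\{|1-\beta_j^2/\tau^2|,\varepsilon\}}.$$

Because $p$ is bounded, $\mathbb P(j\in W)\le C\tau\varepsilon$ and $\mathbb E\nu_j\le C\tau\ell$. By Lemma 2.1(a) and (b), the following hold w.o.p.:

$$\begin{gathered}\|\beta\|_\infty\le\ell,\qquad \|\Psi\xi\|_\infty\le\tau\theta\ell,\qquad |\xi^T\Psi\xi|\le\tau^2\sqrt k,\\ \|\xi\|^2\ge kq(\tau)-\tau^2\sqrt k\,\ell,\qquad |W|\le Ck\ell\varepsilon,\qquad \sum_j\nu_j\le Ck\ell^2.\end{gathered} \tag{2.4}$$

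We record some consequences of (2.4). First, $\|\Psi\xi\|^2\le\tau^2N$. Next, the numbers $\tilde D_j=D_j+\tau^2\varepsilon\mathbf 1_{\{j\in W\}}$ satisfy $\sum\tilde D_j\le\bar D$.

Call $j$ *misplaced* if $j\in\Lambda$ and $|\beta_j|\le\tau$, or if $j\notin\Lambda$ and $|\beta_j|>\tau$. In both cases $D_j\ge|\tau^2-\beta_j^2|$, so

$$\tau^2\le\nu_j\tilde D_j\qquad\text{for misplaced }j. \tag{2.5}$$

We have $d_j^2\le2D_j+2\tau^2$ for misplaced $j$, and $d_j^2=D_j$ for all other $j$. Therefore

$$d_j^2\le2(1+\nu_j)\tilde D_j\qquad(j\in S). \tag{2.6}$$

Finally, if $z_j^2\le(1+\nu_j)t_j$ and $\sum t_j\le C\bar D$, then the Cauchy–Schwarz inequality gives

$$|\langle\Psi\xi,z\rangle|\le C\tau\theta\ell\,(k\ell^2\bar D)^{1/2}\le C\bar D/\ell. \tag{2.7}$$

The next lemma is where the hypothesis $\delta<\delta_*(p)$ is needed.

**Lemma 2.5.** *For each level $\tau$, w.o.p. all states satisfy*

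$$D\le C(V+\tau^2N)\qquad\text{and}\qquad d^T|\Psi|d+\|\Psi x\|^2\le C\bar D.$$

*Proof.* Write $|\Psi|=B+B'$, where $B'$ is the spectral part with eigenvalues at most $\ell^{-3}$. Then $B'_{jj}\le\theta$ and $\operatorname{tr}B\le\ell^3\|\Psi\|_F^2\le\ell^3\sqrt k$. By (2.6) and Lemma 2.2 with $w_j=1+\nu_j$, w.o.p. all states satisfy

$$d^TB'd\le C(\ell^2\ell^{-3}+\theta\ell^2/\varepsilon)\bar D\le C\bar D/\ell. \tag{2.8}$$

To treat $B$, let $Z_s=\sup_{\|u\|\le s}Z(B^{1/2}u)$. Lemma 2.1(d) gives $\mathbb EZ_s\le4\tau s\sqrt{\operatorname{tr}B}$. Changing $\beta_j$ changes $Z_s$ by at most $4\tau s\sqrt{B_{jj}}$. Hence $Z_s\le\tau s\sqrt N$ w.o.p., by Lemma 2.1(c). We apply this for $s=\tau,2\tau,\dots,k\tau$, and use the trivial bound $|Z|\le2k\tau^2$ when $\|u\|>k\tau$. It follows that w.o.p.

$$Z(B^{1/2}u)\le\tau\sqrt N(\|u\|+\tau)\qquad\text{for all }u\in\mathbb R^k.$$

Fix $\kappa$ with $\delta\chi_*<\kappa<1$. Since $\|B\|\le\delta$, inequality (2.3) with $v=B^{1/2}u$ gives

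$$2\langle u,B^{1/2}x\rangle\le D+\kappa\|u\|^2+C\tau^2N.$$

Taking $u=B^{1/2}x/\kappa$, we get $x^TBx\le\kappa D+C\tau^2N$ for all states. For the thresholding state this reads $\xi^TB\xi\le C\tau^2N$. With $\kappa'=(1+\kappa)/2<1$, we conclude that

$$d^TBd\le\kappa'D+C\tau^2N. \tag{2.9}$$

Now (2.4) and (2.6)–(2.9) yield

$$V=D+\xi^T\Psi\xi+2\langle\Psi\xi,d\rangle+d^T\Psi d\ge(1-\kappa'-C/\ell)D-C\tau^2N,$$

which proves the first claim. The second follows from (2.8), (2.9) and $\|\Psi x\|^2\le2\|\Psi\xi\|^2+2d^T|\Psi|d$. $\square$

## 3. The OMP Algorithm

We use the following form of the algorithm.

**OMP algorithm.**

*Step 1.* Set $\Lambda=\emptyset$, $\hat\beta=0$ and $r=y$.

*Step 2.* Add to $\Lambda$ the smallest index $j$ maximizing $|\langle\phi_j,r\rangle|$.

*Step 3.* Let $\hat\beta$ minimize $\|y-\Phi\hat\beta\|$ among vectors supported on $\Lambda$, and set $r=y-\Phi\hat\beta$.

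*Step 4.* Go back to Step 2 unless the stopping rule holds.

Following Tropp and Gilbert [15], we study the *restricted run*, in which Step 2 searches only over $S$. It produces a sequence of states $(\Lambda,x)$ with $x=\beta-\hat\beta$. For these states put

$$c=\Phi_S^Tr=Gx,\qquad h=\Psi x=c-x.$$

Then $c_\Lambda=0$ and $\|r\|^2=x^TGx=c^TG^{-1}c$. Since the columns have unit length, an iteration starting from this state lowers $\|r\|^2$ by at least $\|c\|_\infty^2$.

As in [6], the fact that $c$ has at most $k-|\Lambda|$ nonzero entries gives, for $\Lambda\ne S$,

$$\|c\|_\infty\ge\frac{(1-\delta)\|x\|}{\sqrt{k-|\Lambda|}}\ge(1-\delta)\min_j|\beta_j|. \tag{3.1}$$

The right side is almost surely positive, so the restricted run exhausts $S$ in $k$ iterations. OMP coincides with it, and recovers $\beta$, if every state of the restricted run satisfies

$$\max_{a\in\mathcal A}|\langle a,x\rangle|\le\tfrac12\|c\|_\infty. \tag{3.2}$$

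The *$\tau$-stop* is the first state of the restricted run with $\|c\|_\infty\le\tau$. Each earlier iteration lowers $\|r\|^2$ by more than $\tau^2$ and adds one index. By (2.2),

$$V(\tau)\ \text{does not increase along the run up to the }\tau\text{-stop}. \tag{3.3}$$

## 4. Recovery of Random Sparse Signals with OMP

### 4.1. Below the critical constant

**Theorem 4.1.** *Let $p$ be regular and $0<\delta<\delta_*(p)$. There is a constant $C_0=C_0(p,\delta)$ with the following property. If $k\ge3$ and $\Phi$ satisfies (1.4), then for every $S$ with $|S|=k$, OMP recovers a $p$-random signal on $S$ in $k$ iterations with probability at least*

$$1-C_0\exp\big(-(\log k)^2/C_0\big).$$

We first analyze the $\tau$-stop. The aim is to show that its residual is hardly larger than that of thresholding. A comparison of OMP residuals with the ordered coefficients also underlies [7].

The following lemma handles the dependence of the selected set on $\beta$. Its proof removes a set of columns from the run, in the spirit of the cavity method [8]. It then passes from product moments to a tail bound by the random subset argument of Impagliazzo and Kabanets [5].

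**Lemma 4.1.** *For each level $\tau$, w.o.p. the $\tau$-stop satisfies*

$$\|c\|^2\le kq(\tau)+C\sum_jc_j^2h_j^2+\tau^2N.$$

*Proof.* The function $f=(\log p)'$ is odd and $L$-Lipschitz. We apply it to vectors entrywise. Let

$$K=I-G^{-1}=G^{-1}\Psi=\Psi-\Psi G^{-1}\Psi,\qquad \zeta=Kf(\beta).$$

By (2.1), $\|K\|\le C$, $\|Ke_j\|\le C\theta$ and $|K_{jj}|\le C\theta^2$. By Lemma 2.1(a), $\|\zeta\|_\infty\le\theta\ell$ w.o.p.

**Part 1.** We show that, for a suitable constant $C$ and each fixed $A\subseteq S$,

$$\mathbb E\Big[e^{-Q_A}\prod_{j\in A}c_j^2\Big]\le q(\tau)^{|A|}, \tag{4.1}$$

where $c$ and $h$ belong to the $\tau$-stop and

$$Q_A=-\langle f(c_A),Kc_A\rangle+C\big(\|h_A\|^2+\|\zeta_A\|^2+|A|\theta^2+\|Kc_A\|^2+\|Kf(\beta_A)\|^2\big).$$

Let $b=G\beta$ and $A^c=S\setminus A$. Run OMP with candidates in $A^c$ only, until all correlations indexed by $A^c$ are at most $\tau$ in absolute value. Call the resulting estimate $\hat\beta^A$. The least-squares solutions and the correlations used in this run depend only on $b_{A^c}$, and hence so does $\hat\beta^A$. Put

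$$s=(b-G\hat\beta^A)_A,\qquad \gamma=G^{-1}(b-s),\qquad \alpha=\gamma_A,\qquad \eta=\big(Kf(\gamma_{A^c})\big)_A.$$

The vectors $\gamma$, $\alpha$ and $\eta$ are functions of $b_{A^c}$, and $\beta=\gamma+s-Ks$.

Conditionally on $b_{A^c}$, the vector $s\in\mathbb R^A$ is a translate of $b_A$. Its density is therefore proportional to $\prod_{j\in S}p(\gamma_j+s_j-(Ks)_j)$. Expand the logarithm of this product about $\gamma_{A^c}+s$, with increment $\alpha-Ks$. The density takes the form

$$\frac1\Gamma\exp\Big\{\langle f(s),\alpha\rangle-\langle\eta,s\rangle-\langle f(s),Ks\rangle+R(s)\Big\}\prod_{j\in A}p(s_j), \tag{4.2}$$

where $\Gamma$ is the normalizing constant and $|R(s)|\le L\|\alpha\|^2+L\|Ks\|^2$.

Under $\prod_{j\in A}p(s_j)$, the first two terms in braces have mean zero, and only the diagonal of $K$ contributes to the mean of the third. Jensen's inequality gives

$$\log\Gamma\ge-L\|\alpha\|^2-C|A|\theta^2. \tag{4.3}$$

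The probability density $u^2p(u)\mathbf 1_{\{|u|\le\tau\}}/q(\tau)$ is even. It is sub-Gaussian uniformly in $\tau$, being supported in $[-1,1]$ for $\tau\le1$ and bounded by $u^2p(u)/q(1)$ for $\tau>1$. Since $f$ is odd,

$$\int_{-\tau}^\tau u^2p(u)e^{\alpha_jf(u)-\eta_ju}\,du\le\int_{-\tau}^\tau u^2p(u)\cosh\big((L|\alpha_j|+|\eta_j|)u\big)\,du\le q(\tau)e^{C(\alpha_j^2+\eta_j^2)}.$$

Combining this with (4.2) and (4.3), and then averaging over $b_{A^c}$, we get

$$\mathbb E\Big[e^{\langle f(s),Ks\rangle-L\|Ks\|^2-C(\|\alpha\|^2+\|\eta\|^2+|A|\theta^2)}\prod_{j\in A}s_j^2\mathbf 1_{\{|s_j|\le\tau\}}\Big]\le q(\tau)^{|A|}. \tag{4.4}$$

The product in (4.1) vanishes unless $A\cap\Lambda=\emptyset$ at the $\tau$-stop. In that case the run on $A^c$ and the restricted run make the same selections and stop together. Hence $s=c_A$ and $\|s\|_\infty\le\tau$. Moreover,

$$\alpha=(Kc_A)_A-h_A,\qquad \gamma_{A^c}=(\beta+Kc_A)_{A^c}.$$

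The second identity gives $\|\eta\|\le\|\zeta_A\|+\|Kf(\beta_A)\|+C\|Kc_A\|$. Thus (4.4) implies (4.1).

**Part 2.** Let $\lambda=\tau^{-2}k^{-1/2}$, so that $\lambda c_j^2\le k^{-1/2}$, and put

$$X=\sum_{A\subseteq S}e^{-Q_A}\prod_{j\in A}\lambda c_j^2.$$

By (4.1), $\mathbb EX\le(1+\lambda q(\tau))^k$. By Markov's inequality, w.o.p.

$$\log X\le\lambda kq(\tau)+\ell^2. \tag{4.5}$$

Now fix $\beta$ with $\|\beta\|_\infty\le\ell$ and $\|\zeta\|_\infty\le\theta\ell$. Let $A$ contain each $j$ independently with probability $\pi_j=\lambda c_j^2/(1+\lambda c_j^2)\le k^{-1/2}$. Then $X=\prod_j(1+\lambda c_j^2)\cdot\mathbb E_Ae^{-Q_A}$. Jensen's inequality and $\log(1+t)\ge t-t^2/2$ give

$$\log X\ge\lambda\|c\|^2-\tfrac12-\mathbb E_AQ_A. \tag{4.6}$$

For $H\in\{K,K^2\}$ and any vectors $u,v$,

$$\mathbb E_A\langle u_A,Hv_A\rangle=\sum_{i,j}\pi_iu_iH_{ij}\pi_jv_j+\sum_j\pi_j(1-\pi_j)H_{jj}u_jv_j.$$

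Its absolute value is at most $(\|H\|+C\sqrt k\,\theta^2)\|u\|_\infty\|v\|_\infty\le C\|u\|_\infty\|v\|_\infty$. So the first term and the last two terms of $Q_A$ contribute at most $C\ell^2$ to $\mathbb E_AQ_A$. Also $\mathbb E_A(\|\zeta_A\|^2+|A|\theta^2)\le2\ell^2$. Therefore

$$\mathbb E_AQ_A\le C\lambda\sum_jc_j^2h_j^2+C\ell^2.$$

Compare (4.5) with (4.6) and divide by $\lambda$. $\square$

**Lemma 4.2.** *Let $\omega(\tau)=\min\{1,\tau\ell\}+1/\ell$. For each level $\tau$, the following holds w.o.p. If the $\tau$-stop has $\|h\|_\infty\le1$, then its residual satisfies*

$$\|r\|^2\le kq(\tau)+C\omega(\tau)D+C\tau^2N.$$

*Proof.* We work on the events of (2.4), Lemma 2.5 and Lemma 4.1. Let $g=c-\xi=d+h$. If $j$ is misplaced, then $|g_j|\le\tau$. If $j\in\Lambda$ is not misplaced, then $g_j=0$. In the remaining case, $g_j=h_j$ and $\nu_j\ge1$. By (2.5),

$$g_j^2\le\nu_j(\tilde D_j+h_j^2),$$

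and $\sum_j(\tilde D_j+h_j^2)\le C\bar D$ by Lemma 2.5.

Lemma 2.2 with $w_j=\nu_j$ now gives $g^T|\Psi|g\le C(\tau\ell+1/\ell)\bar D$ w.o.p. Since $g=d+h$, Lemma 2.5 also gives $g^T|\Psi|g\le C\bar D$. Hence $g^T|\Psi|g\le C\omega(\tau)\bar D$. Using $G^{-1}=I-\Psi+\Psi G^{-1}\Psi$, (2.4) and (2.7), we find

$$\begin{aligned}\|r\|^2-\|c\|^2&\le|\xi^T\Psi\xi|+2|\langle\Psi\xi,g\rangle|+C\|\Psi\xi\|^2+Cg^T|\Psi|g\\&\le C\omega(\tau)D+C\tau^2N.\end{aligned}$$

In view of Lemma 4.1, it remains to prove $\sum c_j^2h_j^2\le C\omega(\tau)\bar D$. For $\tau\le1$, this follows from $c_j^2\le\tau^2\le\omega(\tau)$ and Lemma 2.5.

For $\tau>1$ we have $\omega(\tau)\ge1$. The assumption $\|h\|_\infty\le1$ gives $c_j^2\le2w_j$, where now $w_j=1+\min\{\beta_j^2,\ell^2\}$. By (2.4), $\sum w_j(\Psi\xi)_j^2\le\tau^2N$. We can write $\Psi d=|\Psi|^{1/2}u$ with $\|u\|^2=d^T|\Psi|d$. Lemmas 2.2 and 2.5 then give, w.o.p.,

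$$\sum_jw_j(\Psi d)_j^2\le C(1+\ell^4\theta)\|u\|^2\le C\bar D.$$

Since $h=\Psi\xi+\Psi d$, the lemma follows. $\square$

*Proof of Theorem 4.1.* Bounded values of $k$ are covered by enlarging $C_0$. Consider the levels

$$\tau_i=2\ell(1+k^{-1/2})^{-i/2},\qquad 0\le i\le J,$$

where $J$ is the first index with $\tau_J\le k^{-1/2}$. Then $J\le C\sqrt k\,\ell$. At most $C\sqrt k\log\ell$ of these levels exceed $1/\ell$, and the others decrease geometrically. Therefore

$$k^{-1/2}\sum_{i<J}\omega(\tau_i)\le C\log\ell. \tag{4.7}$$

Define

$$M_0=\ell N,\qquad M_{i+1}=\big(1+C_1k^{-1/2}\omega(\tau_i)\big)M_i,\qquad M=\ell M_J.$$

The constant $C_1$ is specified in Part 1. It depends only on $\chi_*$ and the constants in Lemmas 2.5 and 4.2. By (4.7), $M\le\sqrt k\,\ell^{C}$.

We work on the events of (2.4), Lemma 2.5 and Lemma 4.2 at all these levels. At each level we also apply Lemma 2.4 to the columns of $\Psi$ with $t=\ell$, and to the elements of $\mathcal A$ with $t=\ell+\sqrt{\log n}$. All of these events hold simultaneously w.o.p.

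By Lemma 2.5, $V(\tau_i)\le\tau_i^2M_i$ implies $D(\tau_i)\le C\tau_i^2M_i\le\tau_i^2M$. If $C_0$ in (1.4) is large enough, every state therefore satisfies

$$V(\tau_i)\le\tau_i^2M_i\quad\Longrightarrow\quad\|\Psi x\|_\infty\le1\ \text{ and }\ \max_{a\in\mathcal A}|\langle a,x\rangle|\le\tau_i/2. \tag{4.8}$$

**Part 1.** We prove by induction that $V(\tau_i)\le\tau_i^2M_i$ at the $\tau_i$-stop and, for $i\ge1$, at all states from the $\tau_{i-1}$-stop to the $\tau_i$-stop.

At level $\tau_0$, (2.4) gives $\xi=\beta$ and $\|G\beta\|_\infty\le\ell+2\theta\ell^2\le\tau_0$. So the $\tau_0$-stop is the initial state, where $V=\xi^T\Psi\xi\le\tau_0^2M_0$.

Suppose the claim holds for $i$, and write $\sigma=\tau_i$ and $\tau=\tau_{i+1}$. Then $\tau^{-2}-\sigma^{-2}=k^{-1/2}\sigma^{-2}$. Each difference $\tau^{-2}\rho_\tau(\beta_j)-\sigma^{-2}\rho_\sigma(\beta_j)$ is nonnegative, and it equals $k^{-1/2}\sigma^{-2}\beta_j^2$ when $|\beta_j|\le\tau$. Hence, at the $\sigma$-stop,

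$$\frac{V(\tau)}{\tau^2}-\frac{V(\sigma)}{\sigma^2}\le\frac{\|r\|^2-\|\xi(\tau)\|^2}{\sigma^2\sqrt k}. \tag{4.9}$$

By (4.8), Lemma 4.2 applies to this state. It gives

$$\|r\|^2\le kq(\sigma)+C\sigma^2\big(\omega(\sigma)M_i+N\big).$$

Also $q(\sigma)-q(\tau)=\int_\tau^\sigma2u^2p(u)\,du\le\chi_*\sigma^2k^{-1/2}$. So (2.4) gives $\|\xi(\tau)\|^2\ge kq(\sigma)-\sigma^2N$.

Since $N\le M_i/\ell\le\omega(\sigma)M_i$, the right side of (4.9) is at most $C_1k^{-1/2}\omega(\sigma)M_i$ for a constant $C_1$. This fixes $C_1$. Thus $V(\tau)\le\tau^2M_{i+1}$ at the $\sigma$-stop. By (3.3), the bound persists up to the $\tau$-stop.

**Part 2.** Consider a state before the $\tau_J$-stop. For some $i\ge1$, it lies at or after the $\tau_{i-1}$-stop and strictly before the $\tau_i$-stop. Hence $\|c\|_\infty>\tau_i$, and (3.2) follows from Part 1 and (4.8).

**Part 3.** At the $\tau_J$-stop, each unselected index with $|\beta_j|>2\tau_J$ contributes at least $3\tau_J^2$ to $D(\tau_J)$. There are at most $M/3$ such indices. Since $p$ is bounded and $\tau_J\le k^{-1/2}$, w.o.p. at most $C\sqrt k\,\ell\le M/2$ indices have $|\beta_j|\le2\tau_J$.

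Hence $k-|\Lambda|\le M$ from this state on. By (3.1), all remaining states satisfy

$$|\langle a,x\rangle|\le\theta\|x\|\le\frac{\theta\sqrt M}{1-\delta}\|c\|_\infty\le\tfrac12\|c\|_\infty\qquad(a\in\mathcal A)$$

when $C_0$ is large enough. So (3.2) holds throughout the run w.o.p. $\square$

The margin in (3.2) gives a version with $\ell_2$ bounded noise.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, consider (1.1) with a fixed vector $\epsilon$ such that $\|\epsilon\|\le\eta_1$. Then OMP with the stopping rule $\|r\|\le\eta_1$ returns exactly $S$ with probability at least $1-Ck\eta_1-Ce^{-(\log k)^2/C}$.*

*Proof.* Write $\epsilon=\Phi_Sv+\epsilon'$ with $\Phi_S^T\epsilon'=0$. Then $\|v\|\le C\eta_1$ and $\|\epsilon'\|\le\eta_1$. By Taylor's formula, the relative entropy of the law of $\beta$ with respect to that of $\beta'=\beta+v$ is at most $L\|v\|^2/2$. By Pinsker's inequality, their total variation distance is at most $C\eta_1$.

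With the stated probability, the restricted run for $\beta'$ therefore satisfies (3.2), and $(1-\delta)\min_j|\beta_j'|>2\eta_1$. By (3.1), $\|c\|_\infty>2\eta_1$ while $\Lambda\ne S$. Adding $\epsilon'$ to the residual leaves $c$ unchanged and alters the other correlations by at most $\eta_1$. So every selection is correct. The residual norm exceeds $\eta_1$ until $\Lambda=S$, and then equals $\|\epsilon'\|$. $\square$

**Remark 4.1.** Since $\theta_{1,k}^\Phi\le\delta_{k+1}^\Phi$, the single condition $\delta_{k+1}^\Phi\le k^{-1/4}(\log k)^{-C}$ suffices for any regular $p$ when $n$ is polynomial in $k$ and $k$ is large. Uniform recovery requires the order $k^{-1/2}$ [9]. Also, the proof uses only the bounds (2.1) for the given support. As one can take $\theta=\sqrt k\,\mu$, every support with $\|\Psi\|\le\delta$ is covered up to sparsity $\mu^{-4/3}$, apart from logarithms. For the same coefficients, the condition of [11] stops at the order $\mu^{-1}$.

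### 4.2. Above the critical constant

The next theorem shows that $\delta_*(p)$ cannot be increased, even if $k^{1/4}(\log k)^{C_0}$ in (1.4) is replaced by any factor of order $o(\sqrt k)$. The Gram matrix on the support has equal negative off-diagonal entries. The one in the counterexample of [6, Theorem 4.2] is the case $\kappa=1/2$ of this form.

**Theorem 4.2.** *Let $p$ be regular and $\delta_*(p)<\delta<1$. There is a constant $T=T(p,\delta)$ such that, for all large $k$, some matrix $\Phi$ with $k+1$ unit columns satisfies*

$$\delta_k^\Phi\le\delta_{k+1}^\Phi\le\delta,\qquad \sqrt k\,\theta_{1,k}^\Phi\le T,$$

*and has the following property. For a $p$-random signal on $S=\{1,\dots,k\}$, the probability that OMP selects the index $k+1$ within its first $k$ iterations tends to one.*

*Proof.* Let $\bar F(u)=\mathbb P(|\beta_1|>u)$. Choose $\kappa\in(0,\delta)$ and $\tau>0$ with $\kappa\chi(\tau)>1$. This inequality is equivalent to

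$$\frac1{p(\tau)}<\frac{2\tau}{1/\kappa-\bar F(\tau)}.$$

By continuity, there are $\alpha>0$ and $\eta\in(0,\tau)$ such that

$$p_0:=\min_{[\tau,\tau+\eta]}p>\frac1\alpha,\qquad \frac{2(\tau-\eta)}{1/\kappa-\bar F(\tau+3\eta)}>\alpha. \tag{4.10}$$

**Part 1.** We construct the matrix. Put $T=1+5(\tau+\eta)/\eta$ and $\gamma=k/(k-\kappa)$. With $\mathbf 1\in\mathbb R^k$ the all-ones vector, consider

$$\begin{pmatrix}\gamma\big(I-\frac\kappa k\mathbf 1\mathbf 1^T\big)&\frac{\gamma\kappa T}k\mathbf 1\\[2pt] \frac{\gamma\kappa T}k\mathbf 1^T&1\end{pmatrix}.$$

Its diagonal entries equal $1$. For large $k$, its other entries are at most $T/k$ in absolute value, and its spectral distance from the identity is at most $\kappa+T/\sqrt k\le\delta$. Its positive square root $\Phi$ therefore has the required constants.

While $\Lambda\subseteq S$, let $x=\beta-\hat\beta$ and $H=\frac\kappa k\sum_jx_j$. Then

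$$\langle\phi_j,r\rangle=\gamma(x_j-H)\quad(j\in S),\qquad \langle\phi_{k+1},r\rangle=\gamma TH.$$

Among the correct indices, OMP thus prefers the unselected coefficient farthest from $H$. For $j\in\Lambda$ we have $x_j=H$, so $(k/\kappa-|\Lambda|)H=\sum_{j\in S\setminus\Lambda}\beta_j$. It follows that selecting $j\in S$ changes $H$ to

$$H-\frac{\beta_j-H}{k/\kappa-|\Lambda|-1}. \tag{4.11}$$

**Part 2.** We describe an event of probability tending to one. The coefficients are almost surely distinct. Let $u_1>\dots>u_P$ be those in $[\tau,\tau+\eta]$, and let $i_0$ minimize $u_i+\alpha i/k$. By the Glivenko–Cantelli theorem,

$$\frac Pk\ge p_0\eta-o(1),\qquad \frac ik\ge p_0(\tau+\eta-u_i)-o(1),$$

where the errors tend to zero in probability, uniformly in $i$. Hence

$$u_i+\frac{\alpha i}k\ge\tau+\eta+\Big(\alpha-\frac1{p_0}\Big)\frac ik-o(1).$$

Comparison with $i=1$ gives $i_0/k=o(1)$. Therefore, with probability tending to one,

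$$P-i_0\ge\frac{k\eta}\alpha,\qquad \#\{j:|\beta_j|>\tau+2\eta\}\ge k\bar F(\tau+3\eta). \tag{4.12}$$

**Part 3.** Assume (4.12), and suppose that the first $k$ selections are all correct. When $u_i$ is selected, it is preferred to the last column, so $T|H|\le|u_i-H|$. By the choice of $T$,

$$|H|\le\eta/5. \tag{4.13}$$

At that moment all unselected coefficients lie in $[2H-u_i,u_i]$. In particular, the $u_i$ are selected in decreasing order. Also, every coefficient of magnitude greater than $\tau+2\eta$ has already been selected. By (4.10)–(4.13), the selection of $u_i$ lowers $H$ by more than $\alpha/(2k)$.

Let $H_0$ be the value of $H$ when $u_{i_0}$ is selected. From then on, all unselected coefficients are at least $2H_0-u_{i_0}$. We claim that $u_{i_0},\dots,u_P$ are selected in consecutive iterations.

Suppose this holds up to $u_{i-1}$, where $i_0<i\le P$. By the choice of $i_0$, the current value of $H$ satisfies

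$$2H-u_i<2H_0-u_i-\frac{\alpha(i-i_0)}k\le2H_0-u_{i_0}.$$

All unselected coefficients thus lie in $(2H-u_i,u_i]$. So $u_i$ is strictly the farthest from $H$ and is selected next. This proves the claim.

When $u_P$ is selected, we consequently have

$$H<H_0-\frac{\alpha(P-i_0)}{2k}\le H_0-\frac\eta2.$$

This is impossible, since both $H$ and $H_0$ satisfy (4.13). $\square$

**Remark 4.2.** The example can be made underdetermined. Form its block diagonal sum with a wide matrix having unit columns and coherence at most $\delta/k$. The bounds on the constants and the behavior of OMP are unchanged.

**Remark 4.3.** There is no such threshold below $1$ for $\ell_1$-minimization. It recovers $\beta$ when $|\langle G^{-1}a,\operatorname{sgn}\beta\rangle|<1$ for all $a\in\mathcal A$ [3]. As in [13], Hoeffding's inequality bounds its failure probability by

$$2n\exp\Big(-\frac{(1-\delta_k^\Phi)^2}{2(\theta_{1,k}^\Phi)^2}\Big)$$

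for every symmetric density, whenever $\delta_k^\Phi<1$. The failure in Theorem 4.2 is caused by the order of the greedy selections. Above $\delta_*(p)$, selecting a coefficient of one sign favors further selections of that sign, and the residual loses its sign balance.

**Remark 4.4.** Theorems 4.1 and 4.2 leave open the boundary case $\delta=\delta_*(p)<1$. They also leave open whether, below the threshold, $k^{1/4}$ can be reduced further, possibly to a power of $\log k$.

## References

[1] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.

[2] E. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inf. Theory*, **51** (2005), 4203–4215.

[3] J.-J. Fuchs, On sparse representations in arbitrary redundant bases, *IEEE Trans. Inf. Theory*, **50** (2004), 1341–1344.

[4] C. Herzet, A. Drémeau and C. Soussen, Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay, *IEEE Trans. Inf. Theory*, **62** (2016), 459–470.

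[5] R. Impagliazzo and V. Kabanets, Constructive proofs of concentration bounds, In *Proc. APPROX/RANDOM*, (2010), 617–631.

[6] A. Liao, J. Xie, X. Yang and P. Wang, The exact recovery of sparse signals via orthogonal matching pursuit, *J. Comp. Math.*, **34** (2016), 70–86.

[7] E.D. Livshitz and V.N. Temlyakov, Sparse approximation and recovery by greedy algorithms, *IEEE Trans. Inf. Theory*, **60** (2014), 3989–4000.

[8] M. Mézard, G. Parisi and M.A. Virasoro, *Spin Glass Theory and Beyond*, World Scientific, 1987.

[9] Q. Mo, A sharp restricted isometry constant bound of orthogonal matching pursuit, *arXiv:1501.01708* (2015).

[10] S. Ruetz and K. Schnass, Submatrices with non-uniformly selected random supports and insights into sparse approximation, *arXiv:2012.02082* (2020).

[11] K. Schnass, Average performance of orthogonal matching pursuit (OMP) for sparse approximation, *arXiv:1809.06684* (corrected version).

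[12] J. Tropp, Greed is good: algorithmic results for sparse approximation, *IEEE Trans. Inf. Theory*, **50** (2004), 2231–2242.

[13] J. Tropp, On the conditioning of random subdictionaries, *Appl. Comput. Harmon. Anal.*, **25** (2008), 1–24.

[14] J. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.*, **12** (2012), 389–434.

[15] J. Tropp and A. Gilbert, Signal recovery from random measurements via orthogonal matching pursuit, *IEEE Trans. Inf. Theory*, **53** (2007), 4655–4666.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[17] J. Wang and B. Shim, Exact recovery of sparse signals via orthogonal matching pursuit: how many iterations do we need?, *arXiv:1211.4293* (2012).

[18] J. Wen, R. Zhang and W. Yu, Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery, *arXiv:2008.05071* (2020).

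[19] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, *IEEE Trans. Inf. Theory*, **57** (2011), 6215–6221.
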